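\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tend}{\xrightarrow[N\to\infty]{\mathcal L}}
\newcommand{\tendp}{\xrightarrow[N\to\infty]{\mathcal P}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{popy}{Property}
\newtheorem{rem}{Remark}
\title{An elementary proof of the limit theorems for the adaptive wavelet estimator of long memory linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the central limit theorem of Bardet and Bibi (2010) for their adaptive wavelet estimator of the memory parameter of a linear process. The sample variance of the wavelet coefficients is treated as a quadratic form in the innovations. One bound on its operator norm replaces the diagram formula and the truncation of the original proof, and also serves to locate the data-driven scale. Symmetry of the innovations is not needed, the logarithmic factor in the rate is reduced, and the chi-square limit of the goodness-of-fit test follows. Two examples show that the hypotheses as originally printed have to be completed.
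\end{abstract}

\section{Introduction}
When the spectral density of a stationary series behaves like $C|\lambda|^{-2d}$ near $0$, the variance of its wavelet coefficients at scale $a$ behaves like a multiple of $a^{2d}$. Hence $d$ can be estimated by a log-log regression (Abry and Veitch, 1998). For deterministic scales, the asymptotic theory is due to Bardet {\it et al.} (2000) and Moulines {\it et al.} (2007) for Gaussian series, and to Roueff and Taqqu (2009a, 2009b) for linear ones. The best scale depends on an unknown second order exponent $d'$, and Bardet {\it et al.} (2008) proposed to take the scale at which the regression fits best. Bardet and Bibi (2010), called BB below, combined this rule with non-decimated coefficients and generalized least squares. Their main theorem is the asymptotic normality of the resulting estimator for two-sided linear processes.

The proof in BB, the only one we know, has two parts. The first is a central limit theorem (CLT) at deterministic scales. It uses fourfold integrals of Dirichlet kernels, then Appell polynomials and diagram bounds for cumulants of all orders under an exponential moment condition, and finally a truncation. The second part is the passage to the random scale. It is quoted from Bardet {\it et al.} (2008), where the process is Gaussian and the coefficients are decimated.

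Both parts are proved here from textbook facts.
\begin{enumerate}
\item The normalized sample variance is a quadratic form in the innovations, with a nonnegative matrix of trace $1$ and operator norm $O(a/N)$. Taylor's formula then gives the CLT, and Parseval's identity gives the covariance. No cumulant, diagram or truncation appears.
\item The same estimate, with a one-variable argument for the largest scales, shows that the selected scale has exactly the optimal order $N^{1/(1+2d')}$.
\item The final regression uses a scale which is larger by a power of $\log N$. It is therefore asymptotically independent of the selection, and the CLT carries over to the random scale.
\end{enumerate}
Read literally, the statements of BB are not always true. We therefore write out the conditions on which their proof relies (Remarks \ref{rem1} and \ref{rem2}). We also exclude an exact degeneracy at finitely many small scales, which can make the estimator inconsistent. All the conclusions of their Proposition 1 and Theorems 1 and 2 are then obtained.

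The tools are not new. Lemma \ref{quad} is Lindeberg's replacement argument, applied to polynomials by Rotar' (1979), G\"otze and Tikhomirov (1999) and Mossel {\it et al.} (2010). Criteria of normality based on the operator norm are in de Jong (1987) and Bhansali {\it et al.} (2007b), and Bhansali {\it et al.} (2007a) study quadratic forms of linear processes through forms in the innovations. For decimated wavelet coefficients, Moulines {\it et al.} (2007) bound the operator norm by the spectral density, and Roueff and Taqqu (2009b) compute covariances by Parseval's identity. Bounding small ball probabilities by characteristic functions is an idea of Esseen (1968).

Section \ref{CLT} states the CLT at deterministic scales and Section \ref{Adapt} the adaptive results. The two examples are in Section \ref{Ex} and the proofs in Section \ref{Proofs}.

\section{A central limit theorem at deterministic scales}\label{CLT}
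Let $d<1/2$ and $d'>0$. For a square summable sequence, write $\widehat\alpha(\lambda)=\frac1{2\pi}\sum_t\alpha(t)\re^{-\ri t\lambda}$.

\medskip\noindent
{\bf Assumption A$(d,d')$:} {\it $X_t=\sum_{s\in\Z}\alpha(t-s)\xi_s$, where the $\xi_s$ are i.i.d.\ with $\E\xi_0=0$, $\E\xi_0^2=1$ and $\mu_4=\E\xi_0^4<\infty$. The sequence $\alpha$ is real, and the spectral density $f=2\pi|\widehat\alpha|^2$ satisfies
$$f(\lambda)=2\pi|\lambda|^{-2d}\big(c_d+c_{d'}|\lambda|^{d'}(1+\varepsilon(\lambda))\big),\qquad 0<|\lambda|\le\pi,$$
with $c_d>0$, $c_{d'}\in\R$ and a bounded function $\varepsilon$ tending to $0$ at $0$.}

\medskip\noindent
{\bf Assumption $\Psi(k)$:} {\it $\psi\in\mathcal C^k(\R)$ is real, is not identically zero, vanishes outside $(0,1)$, and $\int\psi=0$.}

\medskip\noindent
Both assumptions are in force in all the statements, with
\begin{equation}\label{k}
k\ge\max(2,\ d',\ d'/2-d).
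\end{equation}
Put $\widehat\psi(u)=\int\psi(t)\re^{-\ri ut}dt$ and $K_x=\int_\R|\widehat\psi(u)|^2|u|^{-x}du$. For a real scale $1\le a<N$, let $n_a=N-[a]$ and
$$e(a,b)=\frac1{\sqrt a}\sum_{t\in\Z}\psi\Big(\frac{t-b}a\Big)X_t,\qquad v(a)=\E e^2(a,0),\qquad T_N(a)=\frac1{n_a}\sum_{b=1}^{n_a}e^2(a,b).$$
The statistic $T_N(a)$ involves only $X_1,\dots,X_N$. For positive $r_1,\dots,r_\ell$, let $\Gamma(r_1,\dots,r_\ell,d)$ be the matrix with entries
\begin{equation}\label{Gamma}
\gamma_{ij}=4\pi\frac{(r_ir_j)^{1-2d}}{K_{2d}^2}\int_\R\frac{|\widehat\psi(r_iu)|^2|\widehat\psi(r_ju)|^2}{|u|^{4d}}\,du .
\end{equation}

\begin{popy}\label{mean}
(i) As $a\to\infty$, $\;v(a)=2\pi a^{2d}\big(c_dK_{2d}+c_{d'}K_{2d-d'}\,a^{-d'}+o(a^{-d'})\big)$.

(ii) The matrix (\ref{Gamma}) is a continuous function of $d\in[-k,1/2]$. It is invertible if the $r_i$ are distinct.
\end{popy}

From now on, $a^*=a_N^*=N^{1/(1+2d')}$ and $c_0=\log(2\pi c_dK_{2d})$.

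\begin{prop}\label{tlc}
If $a_N/a^*_N\to\infty$ and $N/a_N\to\infty$, then
$$\sqrt{\frac N{a_N}}\Big(\log T_N(r_ia_N)-2d\log(r_ia_N)-c_0\Big)_{1\le i\le\ell}\tend\mathcal N_\ell\big(0,\Gamma(r_1,\dots,r_\ell,d)\big).$$
\end{prop}

\begin{rem}\label{rem1}
This is Proposition 1 of BB, without their symmetry assumption on $\xi_0$. Their centering has $c_d/2\pi$ in place of $2\pi c_d$, a misprint in view of their Property 1. Their statement asks only for $k\ge2$, which is not enough (Example 1). Their proof uses $k>d'$, the bound $f(\lambda)\le C|\lambda|^{-2d}$, and a decay of $\widehat\psi$ faster than any power. So (\ref{k}) and the boundedness of $\varepsilon$ require no more than that proof does. If $d'\le2$ and $d\ge-1$, then (\ref{k}) is just $k\ge2$.
\end{rem}

\section{The adaptive estimator and the adaptive goodness-of-fit test}\label{Adapt}
We recall the procedure of BB. Fix $\ell\ge3$ and write $\Gamma(d)=\Gamma(1,\dots,\ell,d)$. Let $Z_a$ be the $\ell\times2$ matrix with rows $(1,\log(ia))$. Its range does not depend on $a$, and $P$ denotes the orthogonal projection onto the orthogonal complement of this range. Set
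$$Y_N(a)=\big(\log T_N(ia)\big)_{1\le i\le\ell},\qquad m(a)=\big(\log v(ia)\big)_{1\le i\le\ell}.$$
The selected scale $\widehat a_N=N^{\widehat\alpha_N}$ is the smallest minimizer of the residual sum of squares $|PY_N(a)|^2$ over the grid
$$\mathcal G_N=\{\re^j:\ j\in\Z,\ 2\le j\le\log[N/\ell]\}.$$
This sum is taken to be $+\infty$ if some $T_N(ia)$ vanishes. Let $2\widehat d_N$ be the ordinary least squares slope at the scale $\widehat a_N$, and let $\widehat\Gamma_N=\Gamma(\widehat d_N)$. The final scale is $\widetilde a_N=N^{\widetilde\alpha_N}$, with
$$\widetilde\alpha_N=\widehat\alpha_N+\frac{6\widehat\alpha_N}{(\ell-2)(1-\widehat\alpha_N)}\,\frac{\log\log N}{\log N}.$$
With $Z=Z_{\widetilde a_N}$ and $Y=Y_N(\widetilde a_N)$, the estimator $\widetilde d_N$ and the test statistic $\widetilde T_N$ are given by
$$\binom{\widetilde c_N}{2\widetilde d_N}=\big(Z^\top\widehat\Gamma_N^{-1}Z\big)^{-1}Z^\top\widehat\Gamma_N^{-1}Y,\qquad
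\widetilde T_N=\frac N{\widetilde a_N}\,\Big|\widehat\Gamma_N^{-1/2}\Big(Y-Z\binom{\widetilde c_N}{2\widetilde d_N}\Big)\Big|^2 .$$
They take arbitrary values on the event where these formulas have no meaning. The proof shows that the probability of this event tends to $0$.

\medskip\noindent
{\bf Assumption B:} {\it $c_{d'}\ne0$, and for each integer $j\ge2$ the vector $m(\re^j)$ is finite and $Pm(\re^j)\ne0$.}

\begin{prop}\label{select}
Under Assumption B, the sequence $\log(\widehat a_N/a_N^*)$ is bounded in probability.
\end{prop}

\begin{thm}\label{main}
Under Assumption B, with $\sigma_d^2(\ell)=(0\ \frac12)\big(Z_1^\top\Gamma(d)^{-1}Z_1\big)^{-1}(0\ \frac12)^\top$,
$$\sqrt{\frac N{N^{\widetilde\alpha_N}}}\,(\widetilde d_N-d)\tend\mathcal N\big(0,\sigma_d^2(\ell)\big),\qquad
\frac{N^{d'/(1+2d')}}{(\log N)^\rho}\,|\widetilde d_N-d|\tendp0\quad\text{for all }\rho>\frac3{2(\ell-2)d'}.$$
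\end{thm}

\begin{thm}\label{test}
Under Assumption B, $\;\widetilde T_N\tend\chi^2(\ell-2)$.
\end{thm}

\begin{rem}\label{rem2}
\begin{enumerate}
\item The range of $\rho$ contains the range $\rho>2(1+3d')/((\ell-2)d')$ of BB.
\item The condition $c_{d'}\neq0$ is part of Assumption A1' of Bardet {\it et al.} (2008), whose theorem BB invoke. Without it, A$(d,d')$ holds for every $d'$, so the limit $1/(1+2d')$ which BB assert for $\widehat\alpha_N$ is not determined.
\item When $c_{d'}\ne0$, the rest of Assumption B holds automatically for all large $j$, by (\ref{bias}) below. It only forbids an exact degeneracy at finitely many scales, and it cannot be dropped (Example 2).
\item The proofs are the same if the grid points and $\widetilde a_N$ are rounded down to integers, Assumption B being read on the rounded grid.
\end{enumerate}
\end{rem}

\section{Two examples}\label{Ex}
This section is not used in the proofs.

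\medskip\noindent
{\bf Example 1: $k\ge2$ is not enough.} Gaussian white noise satisfies A$(0,d')$ for every $d'$. Take the wavelet of the simulations of BB, $\psi(x)=x^3(1-x)^3(x^3-\frac32x^2+\frac{15}{22}x-\frac1{11})$ on $[0,1]$. Its square is symmetric about $1/2$ and equals $(x^6-21x^7+\cdots)/121$. For integers $a\to\infty$, the Euler--Maclaurin formula gives
$$v(a)-\re^{c_0}=\frac1a\sum_t\psi^2(t/a)-\int\psi^2\sim c\,a^{-8},\qquad c\neq0.$$
By (\ref{op}) below, used with $d'=2$, we have $\log T_N(a)-\log v(a)=O_P(\sqrt{a/N})$. For $d'=10$ the scale $a_N=[N^{1/20}]$ is admissible, but $a_N^{-8}\sqrt{N/a_N}\to\infty$. So the conclusion of Proposition \ref{tlc} fails.

\medskip\noindent
{\bf Example 2: $c_{d'}\neq0$ is not enough.} Let $X_t=\xi_t+\xi_{t-1}$ be Gaussian, so that $d=0$, $d'=2$ and $c_{d'}\neq0$. Fix $k\geq2$. Consider the functions satisfying $\Psi(k)$ such that $\psi(\re^{-2})=1$ and $\psi(t/(i\re^2))=0$ for all $i\le\ell$ and all integers $t\ne i$. They form a nonempty closed affine subspace of $\mathcal C^k[0,1]$.

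For each $j\ge3$, the condition of Assumption B is open and dense in this space. Indeed, the values of $\psi$ at the points $t/(i\re^j)\in(0,1)$ can be perturbed freely, and its value at $1/(\ell\re^j)$ affects only the last coordinate of $m(\re^j)$. By Baire's theorem, some $\psi$ in this space satisfies the condition for all $j\ge3$.

For this $\psi$ we have $e(i\re^2,b)=(i\re^2)^{-1/2}X_{b+i}$, whence
$$\log T_N(i\re^2)=\log\Big(\frac1N\sum_{t=1}^NX_t^2\Big)-\log(i\re^2)+O_P(1/N).$$
Thus $|PY_N(\re^2)|=O_P(1/N)$. On the rest of the grid, the proofs of Proposition \ref{select} and Theorem \ref{main} show that the minimum of $\sqrt{N/a^*}\,|PY_N(a)|$ stays away from $0$ in probability. Hence $\Pr(\widehat a_N=\re^2)\to1$, and $\widetilde a_N\to\re^2$ in probability. By (\ref{op}) and the continuity of $v$, $Y_N(\widetilde a_N)$ tends in probability to $m(\re^2)$, which lies on a line of slope $-1$. So $\widetilde d_N$ tends to $-1/2$, although $d=0$.

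\section{Proofs}\label{Proofs}
The positive constants $c$ and $C$ may change from line to line, and depend neither on $N$ nor on the scale. For a real symmetric matrix $B=(B_{st})_{s,t\in\Z}$, we write $\|B\|$ for the operator norm, $\|B\|_2$ for the Hilbert--Schmidt norm, $\diag B$ for the diagonal part and $|B_s|$ for the Euclidean norm of row $s$. If $\|B\|_2<\infty$, set
$$\Q(B,\xi)=\sum_{s,t}B_{st}\,(\xi_s\xi_t-\E\xi_s\xi_t).$$
The terms with $s\le t$ are orthogonal. So the series converges in $L^2$, and $\E\Q(B,\xi)^2\le C\|B\|_2^2$.

\begin{lem}\label{quad}
Let $(\zeta_s)$ be i.i.d.\ standard Gaussian variables. With $C$ depending only on $\mu_4$,
\begin{align}
\big|\E\re^{\ri\Q(B,\xi)}-\E\re^{\ri\Q(B,\zeta)}\big|&\le C\big(\|\diag B\|_2+\|B\|_2^2\sup_s|B_s|\big),\label{swap}\\
\big|\E\re^{\ri\Q(B,\xi)}-\re^{-\|B\|_2^2}\big|&\le C\big(\|\diag B\|_2+\|B\|_2^2\,\|B\|\big).\label{cf}
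\end{align}
\end{lem}

\begin{proof}[Proof of Lemma \ref{quad}]
Passing to a principal submatrix increases none of these norms, so we may assume that $B$ is finite. Deleting the diagonal changes each form by at most $C\|\diag B\|_2$ in $L^2$.

Now replace the $\xi_s$ by the $\zeta_s$, one at a time. At step $s$ the form passes from $R+\xi_sL$ to $R+\zeta_sL$, where $(R,L)$ is independent of $(\xi_s,\zeta_s)$. As $L$ is linear in the other variables, $\E L^4\le C|B_s|^4$. The first two moments of $\xi_s$ and $\zeta_s$ agree, so by Taylor's formula this step costs at most $C\E|L|^3\le C|B_s|^3$. Summing over $s$ gives (\ref{swap}).

The form $\Q(B,\zeta)$ has the law of $\sum_j\lambda_j(\zeta_j^2-1)$, where the $\lambda_j$ are the eigenvalues of $B$. By Taylor's formula again, $|\E\re^{\ri\lambda(\zeta_0^2-1)}-\re^{-\lambda^2}|\le C|\lambda|^3$. Hence $|\E\re^{\ri\Q(B,\zeta)}-\re^{-\|B\|_2^2}|\le C\sum_j|\lambda_j|^3\le C\|B\|_2^2\|B\|$. Since $|B_s|\le\|B\|$, (\ref{cf}) follows.
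\end{proof}

\begin{proof}[Proof of Property \ref{mean}]
We have $\widehat\psi(u)=O(|u|)$. The function $\Theta(u)=|u|^k|\widehat\psi(u)|$ is the modulus of the Fourier transform of $\psi^{(k)}$, so it is square integrable and tends to $0$ at infinity. Therefore
\begin{equation}\label{dom}
|\widehat\psi(u)|^2\big(|u|^{-1}+|u|^{2k}\big)\quad\text{is bounded and integrable,}
\end{equation}
and $0<K_x<\infty$ for $-2k\le x\le1$.

(i) Let $I_a=[-\pi a,\pi a]$. By Poisson's summation formula,
$$v(a)=\int_{I_a}f(u/a)|S_a(u)|^2du,\qquad S_a(u):=\frac1a\sum_t\psi(t/a)\re^{-\ri ut/a}=\sum_{p\in\Z}\widehat\psi(u+2\pi ap).$$
On $I_a$, the difference $R_a=S_a-\widehat\psi$ satisfies $|R_a(u)|\le\sum_{p\ne0}(\pi a|p|)^{-k}\Theta(u+2\pi ap)$. So its norms in $L^\infty(I_a)$ and $L^2(I_a)$ are at most $Ca^{-k}$, and are $o(a^{-k})$ as $a\to\infty$. It follows that
$$\int_{I_a}|u|^{-2d}\,|R_a|\,\big(2|\widehat\psi|+|R_a|\big)\,du=o(a^{-d'}).$$
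Indeed, the part $|u|\le1$ is $o(a^{-k})$. On the rest, (\ref{k}) gives $|u|^{-2d}\le(\pi a)^{k-d'}|u|^k$, and the Cauchy--Schwarz inequality applies. Thus $S_a$ may be replaced by $\widehat\psi$:
$$\frac{v(a)}{2\pi a^{2d}}=\int_{I_a}\Big(c_d+c_{d'}\,|u/a|^{d'}\big(1+\varepsilon(u/a)\big)\Big)\frac{|\widehat\psi(u)|^2}{|u|^{2d}}\,du+o(a^{-d'}).$$
Since $K_{2d-d'}<\infty$, the integral of $|\widehat\psi|^2|u|^{-2d}$ outside $I_a$ is $o(a^{-d'})$. Dominated convergence for the term in $c_{d'}$ gives (i).

(ii) Continuity follows from (\ref{dom}). The matrix is the Gram matrix of positive multiples of the functions $|u|^{-2d}|\widehat\psi(r_iu)|^2$. Now $|\widehat\psi|^2$ extends to an entire function which is not a polynomial. So a relation $\sum_ix_i|\widehat\psi(r_iu)|^2\equiv0$ gives $\sum_ix_ir_i^n=0$ for infinitely many $n$. For distinct $r_i$, this forces $x=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tlc}]
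Write $e(a,b)/\sqrt{v(a)}=\sum_s\beta_a(b-s)\xi_s$, where $\sum_s\beta_a^2(s)=1$. Then
$$\Delta(a):=\frac{T_N(a)}{v(a)}-1=\Q(A_a,\xi),\qquad (A_a)_{st}=\frac1{n_a}\sum_{b=1}^{n_a}\beta_a(b-s)\beta_a(b-t).$$
The matrix $A_a$ is nonnegative with trace $1$, and its diagonal entries are at most $1/n_a$. Hence
\begin{equation}\label{trace}
\|A_a\|_2^2\le\|A_a\|\le1,\qquad\|\diag A_a\|_2^2\le1/n_a.
\end{equation}
Put
$$H_a(u)=\sqrt{f(u/a)/v(a)}\;S_a(u)\mathbf 1_{I_a}(u),\qquad H(u)=K_{2d}^{-1/2}|u|^{-d}\widehat\psi(u).$$
These functions have norm $1$ in $L^2(\R)$, and $H_a(u)\to H(u)$ for $u\neq0$ as $a\to\infty$. So $H_a\to H$ in $L^2$.

\medskip\noindent
{\bf Step 1: the operator norm.} Let $a\le N/2$ range over a set of scales on which $v(a)\ge ca^{2d}$. By Property \ref{mean}, this set may contain all large scales. With $\theta=\max(2d,0)<1$, (\ref{k}) and (\ref{dom}) give
$$|H_a(u)|^2\le C|u|^{-2d}\big(|\widehat\psi(u)|^2+a^{-2k}\big)\mathbf 1_{I_a}(u)\le C\big(1+a^{-2d'}|u|^{-\theta}\big).$$
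Set $\kappa=1+a^{-2d'}(N/a)^\theta$, and note that $\kappa\le1+(a^*/a)^{1+2d'}$. Then
\begin{equation}\label{split}
\sup_{|u|\ge a/N}|H_a(u)|^2\le C\kappa,\qquad\int_{|u|<a/N}|H_a(u)|^2du\le C\kappa\,\frac aN .
\end{equation}
The number $n_a\|A_a\|$ is the largest eigenvalue of the correlation matrix of $(e(a,b))_{1\le b\le n_a}$. It is thus the maximum, over unit vectors $x$, of $\int|H_a(u)|^2\,|\sum_bx_b\re^{\ri bu/a}|^2du$. The second factor is at most $N$, and its integral over $I_a$ is $2\pi a$. So (\ref{split}) gives $n_a\|A_a\|\le C\kappa a$, and with (\ref{trace}),
\begin{equation}\label{op}
\|A_a\|\le C\kappa\,a/N,\qquad\E\Delta(a)^2\le C\kappa\,a/N.
\end{equation}

\noindent
{\bf Step 2: the covariance.} Call a sequence of scales {\it regular} if $a^*=O(a)$ and $a=o(N)$. Then $\kappa$ is bounded. Let
$$\gamma(r)=4\pi\sqrt r\int|H(u)H(ru)|^2du,\qquad\gamma(0)=\gamma(\infty)=0,$$
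so that $\gamma(r)=\gamma(1/r)$. We claim that for regular $a$ and $a'$ with $r_N=a'/a\to r\in[0,\infty]$,
\begin{equation}\label{cov}
\frac{2N}{\sqrt{aa'}}\operatorname{tr}(A_aA_{a'})\longrightarrow\gamma(r).
\end{equation}
By symmetry, assume $r<\infty$. Put $G_N(u)=H_a(u)\overline{H_{a'}(r_Nu)}$, and write $\check G(x)=\int\re^{\ri xu}G(u)du$. The correlation of $e(a,b)$ and $e(a',b+h)$ is $\sqrt{r_N}\,\check G_N(h/a)$. So the left side of (\ref{cov}) equals
$$\frac{2N^2\sqrt{r_N}}{n_an_{a'}}\;\Sigma_N,\qquad\Sigma_N=\frac1a\sum_{h\in\Z}\omega_N(h)\,|\check G_N(h/a)|^2,$$
where $N\omega_N(h)$ counts the pairs $1\le b\le n_a$, $1\le b'\le n_{a'}$ with $b'-b=h$. We have $0\le\omega_N\le1$, $\sum_h\omega_N(h)\le N$, and $\omega_N([ax])\to1$ for each real $x$.

By (\ref{split}) and the Cauchy--Schwarz inequality, $\int_{|u|<a/N}|G_N|\le Ca/N$. Setting $G_N=0$ on this interval therefore changes $\sqrt{\Sigma_N}$ by $O(\sqrt{a/N})$, and we do so. Then (\ref{split}) gives $|G_N|\le C\min(1,|H_a|)$, and Parseval's identity on $I_a$ gives
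$$\Sigma_N\le2\pi\int|G_N|^2\le C.$$
This settles the case $r=0$. If $r>0$, then $G_N$ tends to $G(u)=H(u)\overline{H(ru)}$ in $L^1$, and also in $L^2$ since it is bounded. Hence $\limsup\Sigma_N\le2\pi\int|G|^2$. Conversely, $\Sigma_N=\int\omega_N([ax])|\check G_N([ax]/a)|^2dx$, so Fatou's lemma gives $\liminf\Sigma_N\ge\int|\check G|^2=2\pi\int|G|^2$. This proves (\ref{cov}).

\medskip\noindent
{\bf Step 3: conclusion.} Let $a_1,\dots,a_p$ be regular, with $a_j/a_i\to r_{ij}\in[0,\infty]$. For real $t_i$, put $B=\sum_it_i\sqrt{N/a_i}\,A_{a_i}$. By (\ref{trace}), (\ref{op}) and (\ref{cov}),
$$\|\diag B\|_2\to0,\qquad\|B\|\to0,\qquad2\|B\|_2^2\to\sum_{i,j}t_it_j\gamma(r_{ij}).$$
So (\ref{cf}) yields
\begin{equation}\label{joint}
\big(\sqrt{N/a_i}\;\Delta(a_i)\big)_{1\le i\le p}\tend\mathcal N_p\big(0,(\gamma(r_{ij}))_{i,j}\big).
\end{equation}
Take $a_i=r_ia_N$ and note that $\sqrt{r_ir_j}\,\gamma(r_j/r_i)=\gamma_{ij}$. By Property \ref{mean},
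$$\log T_N(a)=2d\log a+c_0+\log(1+\Delta(a))+O(a^{-d'}).$$
Since $a_N^{-d'}\sqrt{N/a_N}\to0$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{select}]
Property \ref{mean} gives, with $c_1=c_{d'}K_{2d-d'}/(c_dK_{2d})\ne0$,
\begin{equation}\label{bias}
a^{d'}Pm(a)\longrightarrow c_1P\,(i^{-d'})_{1\le i\le\ell}\ne0\qquad(a\to\infty).
\end{equation}
The limit is not $0$ because $i^{-d'}$ is a strictly convex function of $\log i$. With Assumption B, it follows that $|Pm(a)|\ge ca^{-d'}$ on the whole grid, and that (\ref{op}) applies to all the scales $i\re^j\le N/2$.

Put $D(a)=(\Delta(ia))_{i\le\ell}$ and $\delta_N=(a^*)^{-d'}=\sqrt{a^*/N}$. When $|D(a)|\le1/2$,
\begin{equation}\label{lin}
|Y_N(a)-m(a)-D(a)|\le|D(a)|^2.
\end{equation}
By (\ref{op}), (\ref{bias}) and (\ref{lin}), $|PY_N(a)|=O_P(\delta_N)$ at the grid point $a=\re^{[\log a^*]}$. So the minimum over the grid is $O_P(\delta_N)$. Fix $L>0$ and set $p_N(a)=\Pr(|PY_N(a)|\le L\delta_N)$. It is enough to prove that
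\begin{equation}\label{goal}
\lim_{M\to\infty}\ \limsup_{N\to\infty}\sum_{a\in\mathcal G_N\setminus[a^*/M,\,Ma^*]}p_N(a)=0 .
\end{equation}
We take $M$ large and consider three ranges of scales.

\medskip\noindent
{\bf Step 1: $a<a^*/M$.} Here $L\delta_N\le|Pm(a)|/2$. By (\ref{lin}), the event defining $p_N(a)$ then forces $|D(a)|\ge ca^{-d'}$. Chebyshev's inequality and (\ref{op}) give
$$p_N(a)\le C(a/a^*)^{1+2d'}+C(a/N)^{1-\theta}.$$
The grid is geometric, so these terms add up to at most $C/M+o(1)$.

\medskip\noindent
{\bf Step 2: $Ma^*<a\le N/M$.} Let $w$ be a unit vector proportional to $(\log\frac32,-\log3,\log2,0,\dots,0)$. Then $Pw=w$, so $|w^\top Y_N(a)|\le|PY_N(a)|$. Put $x=a/N$ and
$$U=x^{-1/2}w^\top D(a)=\Q(B,\xi),\qquad B=x^{-1/2}\sum_iw_iA_{ia}.$$
By (\ref{cov}), $2\|B\|_2^2\to w^\top\Gamma(d)w>0$ along every sequence with $a\ge a^*$ and $x\to0$. So for $M$ large, $\|B\|_2^2\ge c$ throughout the present range. Now (\ref{cf}), (\ref{trace}) and (\ref{op}) give
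$$|\E\re^{\ri tU}|\le\re^{-ct^2}+C|t|a^{-1/2}+C|t|^3x^{1/2}\qquad(t\in\R).$$
For $\eta>0$ we have $\mathbf 1_{|z|\le\eta}\le2\re^{-z^2/(2\eta^2)}=2\E\re^{\ri\zeta_0z/\eta}$. Hence, by Fubini's theorem,
$$\sup_y\Pr(|U-y|\le\eta)\le C\big(\eta+a^{-1/2}\eta^{-1}+x^{1/2}\eta^{-3}\big).$$
Take $\eta=L\sqrt{a^*/a}+x^{1/8}+a^{-1/4}$, so that the right side is at most $C\eta$.

By (\ref{op}), $\Pr(|D(a)|>x^{3/8})\le Cx^{1/4}$. If $|D(a)|\le x^{3/8}$ and $|PY_N(a)|\le L\delta_N$, then (\ref{lin}) gives $|U+x^{-1/2}w^\top m(a)|\le\eta$. Thus $p_N(a)\le C\eta$. These terms add up to at most $C(LM^{-1/2}+M^{-1/8})+o(1)$.

\medskip\noindent
{\bf Step 3: $a>N/M$.} There are at most $1+\log M$ such grid points. So it suffices to show that $p_N(a)\to0$ along any subsequence on which $N/a\to\nu\in[3,\infty)$, and we may extract further subsequences. Write
$$w^\top Y_N(a)=F(V_N),\qquad V_N=\big(a^{-2d}T_N(ia)\big)_{i\le3},\qquad F(y)=\sum_{i\le3}w_i\log y_i .$$
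Since $\delta_N\to0$, it is enough to find a limit in law $V$ of $V_N$ which, almost surely, has positive coordinates and satisfies $F(V)\ne0$.

{\it (a) We may take Gaussian innovations.} We have $\sup_s|\beta_a(s)|\le\int_{-\pi}^\pi|\widehat\beta_a|\le a^{-1/2}\int_{I_a}|H_a|$. This tends to $0$, by the Cauchy--Schwarz inequality on $\{|u|\le\sqrt a\}$ and on its complement, since $H_a$ converges in $L^2$. As $0\le A_a\le I$, we also have $|(A_a)_s|^2\le(A_a)_{ss}\le\sup\beta_a^2$ and $\|\diag A_a\|_2^2\le\sup\beta_a^2$. By (\ref{swap}), applied to $\sum_{i\le3}t_iA_{ia}$, the limits in law of $V_N$ do not change when $\xi$ is replaced by $\zeta$.

We shall vary one Gaussian coordinate and use the following fact. Let $q=(q_1,q_2,q_3)$ be nonnegative quadratic polynomials, with leading coefficients $l_i>0$ and roots $z_i,\overline{z_i}$, where $\operatorname{Im}z_i\ge0$. Then
\begin{equation}\label{poly}
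F(q(t))=F(l)+\sum_{i\le3}w_i\log|t-z_i|^2 .
\end{equation}
If the $z_i$ are all equal, the sum vanishes. Otherwise its derivative is a rational function with a pole, and by Rolle's theorem $F(q(t))$ takes each value finitely often. So $F(q(t))$ has finitely many real zeros, unless the $z_i$ are all equal and $F(l)=0$.

{\it (b) Choice of a direction.} For a real continuous function $\phi$ on $[0,\nu]$ and $i\le3$, put
$$\Lambda_i(\phi)=i\int_0^1\Big(\int_0^1\psi(y)\,\phi\big((\nu-i)z+iy\big)\,dy\Big)^2dz .$$
We claim that some $\phi$ has all $\Lambda_i(\phi)>0$ and $F(\Lambda(\phi))\ne0$. Let $p$ be the least integer $p\geq 0$ with $\int y^p\psi(y)dy\ne0$, and try $\phi(t)=(t+s)^{p+1}$. The inner integral is a nonzero multiple of $s+(\nu-i)z+\mu i$, for a constant $\mu$. So $\Lambda_i(\phi)$ is a positive multiple, not depending on $s$, of
$$\big(s+\mu i+(\nu-i)/2\big)^2+(\nu-i)^2/12 .$$
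The roots of these three polynomials in $s$ have different imaginary parts. By (\ref{poly}), all but finitely many $s$ are suitable.

The claimed property is stable under small uniform perturbations of $\phi$. Approximate $\phi$ on $[0,\nu]$ by a real trigonometric sum with nonzero frequencies, and multiply it by $\sin(\epsilon t)/(\epsilon t)$ with $\epsilon$ small. We may then assume that $\phi(t)=\int\re^{\ri tu}\Phi(u)du$, with $\Phi$ bounded and compactly supported in $\R\setminus\{0\}$.

{\it (c) Conclusion.} For large $N$, define a real sequence $h$ by $\widehat h(\lambda)=a^{d+1/2}\Phi(a\lambda)/(2\pi\widehat\alpha(\lambda))$. Then
$$\sum_s\alpha(t-s)h_s=a^{d-1/2}\phi(t/a),\qquad|h|^2=a^{2d}\int\frac{|\Phi(u)|^2}{f(u/a)}\,du\le C.$$
The variable $\tau=\sum_sh_s\zeta_s/|h|$ is standard Gaussian, and
$$X_t=\tau\,|h|^{-1}a^{d-1/2}\phi(t/a)+X_t',$$
with $X'$ independent of $\tau$. Hence $V_N=q_N(\tau)$, where $q_N$ is a triple of nonnegative quadratic polynomials independent of $\tau$. By convergence of Riemann sums, their leading coefficients are the deterministic numbers $|h|^{-2}(\Lambda_i(\phi)+o(1))$.

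For each polynomial, the leading coefficient plus the mean of the constant one equals $a^{-2d}v(ia)=O(1)$. The middle coefficient is bounded in modulus by the sum of the other two. So $q_N$ is tight. Along a subsequence, $V_N$ converges in law to $V=q(\tau)$, where $q$ is independent of $\tau$ and its vector $l$ of leading coefficients is a positive multiple of $\Lambda(\phi)$. Since $\sum_iw_i=0$, we get $F(l)=F(\Lambda(\phi))\ne0$. Given $q$, (\ref{poly}) shows that only finitely many values of $\tau$ make a coordinate of $V$, or $F(V)$, vanish. As $\tau$ has no atom, this completes Step 3 and proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $W_N(a)=\sqrt{N/a}\,\big(Y_N(a)-Z_a(c_0,2d)^\top\big)$. We first show that
\begin{equation}\label{random}
W_N(\widetilde a_N)\tend W\sim\mathcal N_\ell(0,\Gamma(d)).
\end{equation}
For $j\in\Z$, let $a_{N,j}=\re^{[\log a^*]+j}$. We may work along a subsequence on which $a_{N,0}/a^*$ converges. On the event $\widehat a_N=a_{N,j}$ we have $\widehat\alpha_N=1/(1+2d')+O(1/\log N)$. So on this event $\widetilde a_N$ takes a deterministic value
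\begin{equation}\label{shift}
\widetilde a_{N,j}\sim a_{N,j}\,(\log N)^{3/((\ell-2)d')}.
\end{equation}
Fix $J$ and $|j|\le J$. Apply (\ref{joint}) to the scales $ia_{N,n}$ and $i\widetilde a_{N,j}$, for $i\le\ell$ and $|n|\le J$. With (\ref{bias}), (\ref{lin}) and Property \ref{mean}, we obtain
$$\Big(\big(PY_N(a_{N,n})/\delta_N\big)_{|n|\le J},\ W_N(\widetilde a_{N,j})\Big)\tend\big((PG_n)_{|n|\le J},\ W\big),$$
where $(G_n)$ is a Gaussian vector, not centered. It is independent of $W$, because $\gamma(0)=\gamma(\infty)=0$. It has a density by Property \ref{mean}(ii), because the numbers $i\re^n$ are distinct. Hence the norms $|PG_n|$ are almost surely positive and distinct.

Let $\widehat\jmath$ be the smallest minimizer of $|PY_N(a_{N,n})|$ over $|n|\le J$. For a bounded continuous $\varphi$, the continuous mapping theorem gives
$$\E\varphi\big(W_N(\widetilde a_{N,\widehat\jmath})\big)=\sum_{|j|\le J}\E\big[\varphi(W_N(\widetilde a_{N,j}))\mathbf 1_{\widehat\jmath=j}\big]\longrightarrow\E\varphi(W)\sum_{|j|\le J}\Pr\big(\arg\min_n|PG_n|=j\big)=\E\varphi(W).$$
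By Proposition \ref{select}, $\limsup_N\Pr(\widehat a_N\ne a_{N,\widehat\jmath})\to0$ as $J\to\infty$. This proves (\ref{random}).

By Property \ref{mean} and (\ref{op}), the least squares slope at each scale $a_{N,j}$ tends to $2d$ in probability. So Proposition \ref{select} gives $\widehat d_N\to d$ in probability. Since $-k<d<1/2$, Property \ref{mean}(ii) gives $\widehat\Gamma_N\to\Gamma(d)$ in probability. Replacing $Z_a$ by $Z_1$ changes neither the slope nor the residual of a regression. Therefore
$$\sqrt{N/\widetilde a_N}\,(\widetilde d_N-d)=\big(0\ \tfrac12\big)\big(Z_1^\top\widehat\Gamma_N^{-1}Z_1\big)^{-1}Z_1^\top\widehat\Gamma_N^{-1}\,W_N(\widetilde a_N),$$
and the CLT follows from (\ref{random}) and Slutsky's lemma. Finally, Proposition \ref{select} and (\ref{shift}) give
$$\widetilde d_N-d=O_P\Big(N^{-d'/(1+2d')}(\log N)^{3/(2(\ell-2)d')}\Big),$$
which implies the second assertion.
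\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
The statistic $\widetilde T_N$ is the squared distance from $\widehat\Gamma_N^{-1/2}W_N(\widetilde a_N)$ to the range of $\widehat\Gamma_N^{-1/2}Z_1$. By (\ref{random}) and the consistency of $\widehat\Gamma_N$, it converges in law to the squared distance from a standard Gaussian vector of $\R^\ell$ to a fixed two-dimensional subspace. This law is $\chi^2(\ell-2)$.
\end{proof}

\end{document}
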